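# An elementary proof of the stability of Moving Horizon Estimation solutions under weakly regularly persistent inputs and small perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flayac and Shames proved that a slightly perturbed Moving Horizon Estimation (MHE) problem has exactly one local solution near the reference state, with an error at most proportional to the perturbation, uniformly in time. They assume a weakly regularly persistent input with finite sensitivity, a compact input set, regularly bounded trajectories and a uniformly bounded sensitivity to process noise. This paper proves their theorem using only Gronwall's lemma, Taylor's inequality and the expansion of a square. No Observability Grammian, variational equation, derivative of the cost or Implicit Function Theorem is needed, and the system only has to be of class $C^2$ instead of $C^3$. The same argument gives their non-uniform theorem. An example shows that local uniqueness can fail when the output function has only a Hölder continuous derivative.

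## 1. Introduction

A standard way to estimate the state of a nonlinear system is to look for the trajectory that best explains the measurements. Full Information Estimation fits the whole record, while Moving Horizon Estimation (MHE) fits only its most recent part; see [11, Chapter 4]. Error bounds for such estimators have been obtained from observability assumptions, as in [1, 10], and from detectability assumptions, as in [8]. The cost is usually nonconvex, so practical schemes such as that of [12] work locally. One then needs to know that the noisy problem has a local solution near the state, and only one.

Flayac and Shames [6] established this under observability conditions attached to a single input trajectory. Their main result, Theorem 4.25 of [6], concerns *weakly regularly persistent* inputs and gives a neighbourhood, a noise level and an error gain that do not depend on time. Their proof, the only one known to us, has four stages:

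1. Persistence is converted into a lower bound on the Observability Grammian.
2. Three derivatives of the flow are bounded uniformly in time.
3. The gradient and the Hessian of the cost are differentiated with respect to the state and to perturbations in $L_\infty$.
4. A time-uniform Implicit Function Theorem in Banach spaces is proved and applied to the optimality condition.

The contribution of this paper is a proof that needs none of these stages. Consider the map sending an initial state to its output on the window. Persistence with finite sensitivity says that this map shrinks distances by at most a fixed factor. A state that fits the data at least as well as the reference state is therefore close to it, which gives existence and the error bound. Gronwall's lemma shows that the same map is affine up to a quadratic error. Expanding a square then shows that the cost is strictly convex near the reference state, which gives uniqueness. The constants are explicit and do not involve the position of the window, so uniformity in time requires no further argument.

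The ingredients are classical. Comparing the optimal cost with the cost of the true state is a standard step in MHE [1, 10]. Unique projection onto a nearby set of bounded curvature underlies Federer's sets of positive reach [5] and Chavent's theory of nonlinear least squares [4], which is the closest in spirit to Proposition 3.2 below. Bounding second differences of trajectories by Gronwall's lemma is the usual way to prove semiconcavity of value functions [3, Chapter 7]. Local convexity of a least-squares cost with small residual is also well known, and is normally deduced from bounds on derivatives of the model; see [7, Lemma 3.10] and [9, Theorem 1] for recent versions. Applied here, that route would still require differentiating the flow and passing from persistence to the Grammian. Working with finite differences lets us use persistence exactly as it is defined. No result of these references is used in our proofs.

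Section 2 fixes the setting. Section 3 states two auxiliary results and the stability theorems, and Section 4 gives the example. The complete proof of the main theorem consists of Appendices A, B and D.

## 2. Weak persistence and Moving Horizon Estimation

The definitions and hypotheses of this section are those of [6], written in terms of the output map.

### 2.1. Setup

Consider the system

$$
\dot x=f(x,u),\qquad y=h(x,u), \tag{2.1}
$$

with state in $\mathbb R^{n_x}$, output in $\mathbb R^{n_y}$ and a piecewise continuous input $u:\mathbb R^+\to U\subset\mathbb R^{n_u}$. Except in Section 4, $f$ and $h$ are of class $C^2$ on $\mathbb R^{n_x}\times\mathbb R^{n_u}$. We write $|\cdot|$ for the Euclidean norm, $\bar B(a,R)$ for a closed ball and $\|\cdot\|_{\infty,I}$ for the $L_\infty$ norm on an interval $I$, omitting $I$ when it is $\mathbb R^+$.

Let $\phi_f(s;s_1,\xi,u)$ be the state at time $s$ of the solution equal to $\xi$ at time $s_1$. Fix $x_0$ and call $x(s)=\phi_f(s;0,x_0,u)$ the reference trajectory. A perturbation is a pair $\eta=(v,w)$ of $L_\infty$ signals, where $v$ is the measurement noise and $w$ the process noise. The perturbed trajectory $\tilde x(\cdot,w)$ solves

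$$
\dot{\tilde x}=f(\tilde x,u)+w,\qquad \tilde x(0,w)=x_0 .
$$

As in [6], all these solutions are assumed to exist and be unique for all forward times.

Let $T>0$ be a horizon and $t\ge T$. Perturbations are measured by

$$
\|\eta\|=\max(\|v\|_\infty,\|w\|_\infty),\qquad 
\|\eta\|_{t,T}=\max(\|v\|_{\infty,[t-T,t]},\|w\|_{\infty,[0,t]}).
$$

The predicted and the measured outputs on the window are

$$
Y_t(\xi)(s)=h(\phi_f(s;t-T,\xi,u),u(s)),\qquad y_{t,\eta}(s)=h(\tilde x(s,w),u(s))+v(s).
$$

Both belong to the Hilbert space $L_2([t-T,t],\mathbb R^{n_y})$, whose norm is denoted by $\|\cdot\|_2$. The perturbed MHE problem is

$$
\inf_{\xi\in\mathbb R^{n_x}}\ \|Y_t(\xi)-y_{t,\eta}\|_2^2. \tag{PMHE}
$$

A *local solution* is a point that minimises this cost over one of its neighbourhoods in $\mathbb R^{n_x}$.

### 2.2. Definitions and hypotheses

A $\mathcal K$-function is a continuous, strictly increasing function on $\mathbb R^+$ that vanishes at $0$.

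**Definition 2.1 (Weakly and weakly regularly persistent inputs).** The input $u$ is *weakly persistent* at $x_0$ with horizon $T$ if, for each $t\ge T$, there are $\rho_t>0$ and a $\mathcal K$-function $\kappa_t$ such that

$$
\|Y_t(\xi_1)-Y_t(\xi_0)\|_2^2\ge\kappa_t(|\xi_1-\xi_0|)\qquad\text{for all }\xi_0,\xi_1\in\bar B(x(t-T),\rho_t).
$$

It is *weakly regularly persistent* if $\rho_t=\rho$ and $\kappa_t=\kappa$ can be chosen independently of $t$.

The left-hand side is called the cumulative output error in [6].

**Definition 2.2 (Finite sensitivity [2]).** A $\mathcal K$-function $\kappa$ has *finite sensitivity* if there are $m,r_0>0$ such that $\kappa(r)\ge m^2r^2$ for $0\le r\le r_0$.

**Definition 2.3 (Regular boundedness).** System (2.1) is *regularly bounded* at $x_0$ with horizon $T$ if there are $\rho',L>0$ such that $|\phi_f(s;t-T,\xi,u)|\le L$ whenever $t\ge T$, $s\in[t-T,t]$ and $\xi\in\bar B(x(t-T),\rho')$.

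The time-uniform theorem also uses two hypotheses.

**Hypothesis 2.4.** $U$ is compact.

**Hypothesis 2.5.** There are $\nu',\gamma>0$ such that, for every $s\ge0$, the map $w\mapsto\tilde x(s,w)$ has a differential of norm at most $\gamma$ at every $w$ with $\|w\|_\infty\le\nu'$.

We use Hypothesis 2.5 only through the following consequence of the mean value inequality:

$$
|\tilde x(s,w)-x(s)|\le\gamma\|w\|_\infty\qquad\text{for }s\ge0,\ \|w\|_\infty\le\nu'. \tag{2.2}
$$

## 3. Stability of MHE solutions under additive perturbation

Given two points $\xi_0,\xi_1$ and $\lambda\in[0,1]$, we write $\xi_\lambda=(1-\lambda)\xi_0+\lambda\xi_1$.

### 3.1. Estimates on a single window

Lemma 3.1 collects what we need from the dynamics.

**Lemma 3.1.** *Fix $t\ge T$ and $B=\bar B(x(t-T),R)$. Let $\Omega$ be a closed ball containing $\phi_f(s;t-T,\xi,u)$ for all $\xi\in B$ and $s\in[t-T,t]$. Let $c>0$ be such that, for these $s$, the maps $f(\cdot,u(s))$, $h(\cdot,u(s))$ and their differentials are $c$-Lipschitz on $\Omega$. Set $Y=Y_t$ and $M=c\sqrt T\,e^{3cT}$. Then, for all $\xi_0,\xi_1\in B$ and $\lambda\in[0,1]$,*

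$$
\|Y(\xi_1)-Y(\xi_0)\|_2\le M|\xi_1-\xi_0|, \tag{3.1}
$$

$$
\|(1-\lambda)Y(\xi_0)+\lambda Y(\xi_1)-Y(\xi_\lambda)\|_2\le M\lambda(1-\lambda)|\xi_1-\xi_0|^2. \tag{3.2}
$$

*If $\tilde x(\cdot,w)$ also stays in $\Omega$ on $[t-T,t]$, then*

$$
\|Y(x(t-T))-y_{t,\eta}\|_2\le\sqrt T\left(\|v\|_{\infty,[t-T,t]}+c\,\|\tilde x(\cdot,w)-x\|_{\infty,[t-T,t]}\right). \tag{3.3}
$$

*Proof.* The proof is given in Appendix A. ∎

The optimisation step does not involve the dynamics.

**Proposition 3.2 (Least squares with a small residual).** *Let $Y$ map $\mathbb R^{n_x}$ into a real Hilbert space with norm $\|\cdot\|_2$, and let $m,M,R>0$. Suppose that, on $B=\bar B(\bar\xi,R)$, the map $Y$ satisfies (3.1), (3.2) and*

$$
\|Y(\xi_1)-Y(\xi_0)\|_2\ge m|\xi_1-\xi_0|. \tag{3.4}
$$

*Let $y$ be a point of the Hilbert space such that $\varepsilon=\|Y(\bar\xi)-y\|_2$ satisfies*

$$
2M(MR+\varepsilon)<m^2,\qquad 2\varepsilon<mR. \tag{3.5}
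$$

*Then $J=\|Y(\cdot)-y\|_2^2$ is strictly convex on $B$, and exactly one local minimiser $\xi^*$ of $J$ lies in $B$. This point minimises $J$ over $B$, and $|\xi^*-\bar\xi|\le2\varepsilon/m$.*

*Proof.* The proof is given in Appendix B. ∎

### 3.2. Non-uniform and uniform stability

Applying these two results with constants that depend on the window recovers Theorem 4.23 of [6].

**Theorem 3.3.** *Let $u$ be weakly persistent at $x_0$ with horizon $T$, and let every $\kappa_t$ have finite sensitivity. For each $t\ge T$ there are $\nu_t,R_t,K_t>0$ such that, whenever $\|\eta\|_{t,T}<\nu_t$, Problem (PMHE) has exactly one local solution $\xi_t^*(\eta)$ in $\bar B(x(t-T),R_t)$, and*

$$
|\xi_t^*(\eta)-x(t-T)|\le K_t\|\eta\|_{t,T}.
$$

*Proof.* The proof is given in Appendix C. ∎

When one set of constants serves every window, we obtain the main result. It is Theorem 4.25 of [6], without the assumption that $f$ and $h$ are of class $C^3$.

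**Theorem 3.4.** *Suppose that Hypotheses 2.4 and 2.5 hold. Let $u$ be weakly regularly persistent at $x_0$ with horizon $T$ and a function $\kappa$ of finite sensitivity, and let System (2.1) be regularly bounded at $x_0$ with the same horizon.*

*Then there are $\mu,R',\nu'>0$ and nonnegative functions $g_1(\nu,R)$, $g_2(\nu)$, $g_3(\nu,R)$ of $\nu,R\ge0$, non-decreasing in each variable and zero at the origin, with the following property. Let $0<\nu<\nu'$, $0<R<R'$ and $0<\alpha<1$ satisfy*

$$
\frac{g_1(\nu,R)}{\mu}\le\alpha,\qquad\frac{g_2(\nu)}{\mu}\le R(1-\alpha). \tag{3.6}
$$

*For every $\eta$ with $\|\eta\|<\nu$ and every $t\ge T$, Problem (PMHE) has exactly one local solution $\xi_t^*(\eta)$ in $\bar B(x(t-T),R)$, and*

$$
|\xi_t^*(\eta)-x(t-T)|\le\frac{g_3(\nu,R)}{\mu-g_1(\nu,R)}\,\|\eta\|. \tag{3.7}
$$

*More precisely, with the positive constants $m,M,N$ specified in Appendix D, one can take*

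$$
\mu=m^2,\qquad g_1(\nu,R)=2M(MR+N\nu),\qquad g_2(\nu)=2mN\nu, \tag{3.8}
$$

*and $g_3=2mN$ away from the origin, with $g_3(0,0)=0$.*

*Proof.* The proof is given in Appendix D. ∎

**Remark 3.5.** Since $g_1$ and $g_2$ are linear, (3.6) can be met for any $\alpha$ by taking $R$ small and then $\nu$ small. This is the same kind of trade-off between $R$ and $\nu$ as in [6]. The constants there are suprema of derivatives of the cost, and we do not claim that ours are numerically smaller.

**Remark 3.6.** The value $g_3(0,0)=0$ is assigned to match the wording of [6] and never enters (3.7). No valid choice of $g_3$ can tend to zero along pairs $(\nu,R)$ satisfying (3.6) with a fixed $\alpha$. Indeed, take $\xi\ne x(t-T)$ close to $x(t-T)$, let $w=0$, and let $v=Y_t(\xi)-Y_t(x(t-T))$ on the window and $v=0$ elsewhere. The cost vanishes at $\xi$, so $\xi_t^*(\eta)=\xi$. With $c$ as in Appendix D, inequality (A.2) gives $\|\eta\|\le ce^{cT}|\xi-x(t-T)|$. Hence (3.7) forces $g_3(\nu,R)\ge(1-\alpha)\mu e^{-cT}/c$.

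## 4. An example: loss of uniqueness for a less regular output

The proof of Theorem 3.4 uses second derivatives only to find a Lipschitz constant for $\mathrm d_xf$ and $\mathrm d_xh$. Hölder continuity would not be enough. To see this, take $1<p<2$, $U=\{0\}$ and the scalar system

$$
\dot x=-x,\qquad y=(x,|x|^p),\qquad x_0=0. \tag{4.1}
$$

Its output function has a Hölder continuous derivative of exponent $p-1$.

**Proposition 4.1.** *For any $T>0$, System (4.1) satisfies all the assumptions of Theorem 3.4 except the $C^2$ regularity of $h$. For all $\nu,R>0$, there is a perturbation with $\|\eta\|<\nu$ such that, for every $t\ge T$, Problem (PMHE) has at least two global solutions in $\bar B(x(t-T),R)$.*

*Proof.* The proof is given in Appendix E. ∎

## Conclusion

The stability theorems of [6] follow from a two-sided Lipschitz bound and a second-difference bound on the output map of one window. Persistence with finite sensitivity supplies the lower bound, and Gronwall's lemma supplies the other two. For small perturbations, the estimate is then the minimiser of a strictly convex function on a ball. The argument needs only Lipschitz first derivatives of the system, and the example shows that this cannot be relaxed to Hölder continuity.

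## Appendix A. Proof of Lemma 3.1

We use Gronwall's lemma in the following form: a continuous function with $\varphi(s)\le\beta+c\int_{s_0}^s\varphi$ on $[s_0,s_1]$ satisfies $\varphi(s)\le\beta e^{c(s-s_0)}$ there.

Let $g$ stand for $f(\cdot,u(s))$ or $h(\cdot,u(s))$. Take $a,b\in\Omega$ and expand $g(a)$ and $g(b)$ to first order at $q=(1-\lambda)a+\lambda b$. The remainders have norms at most $\frac c2\lambda^2|b-a|^2$ and $\frac c2(1-\lambda)^2|b-a|^2$, and the linear terms cancel in $(1-\lambda)g(a)+\lambda g(b)$. Since $|g(q)-g(z)|\le c|q-z|$, it follows that, for any $z\in\Omega$,

$$
|(1-\lambda)g(a)+\lambda g(b)-g(z)|\le c\,|(1-\lambda)a+\lambda b-z|+c\,\lambda(1-\lambda)|b-a|^2. \tag{A.1}
$$

Set $z_\lambda(s)=\phi_f(s;t-T,\xi_\lambda,u)$ for $s\in[t-T,t]$. These trajectories stay in $\Omega$ because $B$ is convex. Thus $|\dot z_1-\dot z_0|\le c|z_1-z_0|$ almost everywhere, and Gronwall's lemma gives

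$$
|z_1(s)-z_0(s)|\le e^{cT}|\xi_1-\xi_0|. \tag{A.2}
$$

Applying $h$ and taking the $L_2$ norm proves (3.1), as $c\sqrt T e^{cT}\le M$.

Next, set

$$
D=(1-\lambda)z_0+\lambda z_1-z_\lambda,\qquad\beta=\lambda(1-\lambda)e^{2cT}|\xi_1-\xi_0|^2.
$$

By (A.1) and (A.2), at every time of the window,

$$
|(1-\lambda)g(z_0)+\lambda g(z_1)-g(z_\lambda)|\le c\,(|D|+\beta). \tag{A.3}
$$

For $g=f(\cdot,u(s))$, the left-hand side equals $|\dot D|$ almost everywhere. Since $D(t-T)=0$, Gronwall's lemma applied to $|D|+\beta$ gives $|D|+\beta\le\beta e^{cT}$. For $g=h(\cdot,u(s))$, the left-hand side of (A.3) is therefore at most $c\beta e^{cT}$. Taking the $L_2$ norm proves (3.2).

Finally, $Y(x(t-T))(s)-y_{t,\eta}(s)=h(x(s),u(s))-h(\tilde x(s,w),u(s))-v(s)$, so (3.3) follows from the Lipschitz bound on $h$. ∎

## Appendix B. Proof of Proposition 3.2

*Existence and error bound.* By (3.1), $J$ is continuous on $B$, so it attains its minimum over $B$ at some $\xi^*$. Since $J(\xi^*)\le J(\bar\xi)=\varepsilon^2$, (3.4) and (3.5) give

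$$
m|\xi^*-\bar\xi|\le\|Y(\xi^*)-y\|_2+\|y-Y(\bar\xi)\|_2\le2\varepsilon<mR.
$$

This is the error bound. It also shows that $\xi^*$ is interior to $B$, so $\xi^*$ is a local minimiser of $J$ in $\mathbb R^{n_x}$.

*Uniqueness.* Let $\xi_0\ne\xi_1$ be in $B$ and $0<\lambda<1$. Put $e_\lambda=Y(\xi_\lambda)-y$, define $e_0,e_1$ likewise, and set $d=(1-\lambda)e_0+\lambda e_1-e_\lambda$. By (3.1) and (3.2),

$$
\|e_\lambda\|_2\le MR+\varepsilon,\qquad\|d\|_2\le M\lambda(1-\lambda)|\xi_1-\xi_0|^2.
$$

Expanding the squares, and then using the Cauchy–Schwarz inequality and (3.4), we obtain

$$
\begin{aligned}
(1-\lambda)J(\xi_0)+\lambda J(\xi_1)
&=\|e_\lambda+d\|_2^2+\lambda(1-\lambda)\|e_1-e_0\|_2^2\\
&\ge J(\xi_\lambda)-2\|e_\lambda\|_2\|d\|_2+\lambda(1-\lambda)m^2|\xi_1-\xi_0|^2\\
&\ge J(\xi_\lambda)+\lambda(1-\lambda)\big(m^2-2M(MR+\varepsilon)\big)|\xi_1-\xi_0|^2.
\end{aligned}
$$

The last term is positive by (3.5), so $J$ is strictly convex on $B$. Taking $\xi_1=\xi^*$ gives $J(\xi_\lambda)<J(\xi_0)$ for all $0<\lambda<1$. Since $\xi_\lambda\to\xi_0$ as $\lambda\to0$, no point $\xi_0\ne\xi^*$ of the closed ball $B$ is a local minimiser. ∎

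## Appendix C. Proof of Theorem 3.3

Fix $t\ge T$. Let $\Omega$ be a closed ball containing every point within distance $1$ of $x([0,t])$. The input is bounded on $[0,t]$, so some $c>0$ satisfies the Lipschitz condition of Lemma 3.1 on $\Omega$ for all $s\in[0,t]$. Put $\gamma_t=te^{ct}$. As long as $s\le t$ and the trajectory concerned has remained within distance $1$ of $x(\cdot)$, Gronwall's lemma gives

$$
|\phi_f(s;t-T,\xi,u)-x(s)|\le e^{cT}|\xi-x(t-T)|,\qquad|\tilde x(s,w)-x(s)|\le\gamma_t\|w\|_{\infty,[0,t]}.
$$

Take $R_t<e^{-cT}$ and $\nu_t<1/\gamma_t$. For $\xi\in B=\bar B(x(t-T),R_t)$ and $\|\eta\|_{t,T}<\nu_t$, both right-hand sides are less than $1$. By continuity, neither distance reaches $1$, so both bounds hold up to time $t$. Lemma 3.1 therefore applies, and (3.3) gives

$$
\varepsilon:=\|Y_t(x(t-T))-y_{t,\eta}\|_2\le N_t\|\eta\|_{t,T},\qquad N_t=\sqrt T(1+c\gamma_t).
$$

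Let $m,r_0$ be the constants of Definition 2.2 for $\kappa_t$. Reduce $R_t$ so that $R_t\le\min(\rho_t,r_0/2)$ and $4M^2R_t<m^2$. Then reduce $\nu_t$ so that $4MN_t\nu_t\le m^2$ and $2N_t\nu_t\le mR_t$. Now (3.4) and (3.5) hold, and Proposition 3.2 gives the result with $K_t=2N_t/m$. ∎

## Appendix D. Proof of Theorem 3.4

Take $\rho,m,r_0,\rho',L$ from Definitions 2.1–2.3 and $\nu',\gamma$ from Hypothesis 2.5. Let $\Omega=\bar B(0,L+\gamma\nu')$, and let $c>0$ bound the first and second $x$-differentials of $f$ and $h$ on the compact set $\Omega\times U$. Set

$$
R'=\min(\rho,\rho',r_0/2),\qquad M=c\sqrt T\,e^{3cT},\qquad N=\sqrt T\,(1+c\gamma),
$$

and define $\mu,g_1,g_2,g_3$ as in the statement. None of these quantities depends on $t$, and the three functions are non-decreasing in each variable and zero at the origin.

Let $\nu,R,\alpha,\eta,t$ be as in the theorem, and put $B=\bar B(x(t-T),R)$. Since $R\le\rho$ and $2R\le r_0$, persistence and finite sensitivity give (3.4) for $Y_t$ on $B$.

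On the window, the trajectories starting in $B$, including $x(\cdot)$, are bounded by $L$. By (2.2), $\tilde x(\cdot,w)$ is bounded by $L+\gamma\nu'$. All of them stay in $\Omega$, so Lemma 3.1 gives (3.1), (3.2) and, using (2.2) again,

$$
\varepsilon:=\|Y_t(x(t-T))-y_{t,\eta}\|_2\le N\|\eta\|<N\nu.
$$

By (3.6) and (3.8),

$$
2M(MR+\varepsilon)\le g_1(\nu,R)\le\alpha\mu<m^2,\qquad 2\varepsilon<2N\nu=\frac{m\,g_2(\nu)}{\mu}<mR.
$$

These are the conditions (3.5). By Proposition 3.2, Problem (PMHE) has exactly one local solution $\xi_t^*(\eta)$ in $B$, and

$$
|\xi_t^*(\eta)-x(t-T)|\le\frac{2N}{m}\|\eta\|=\frac{g_3(\nu,R)}{\mu}\|\eta\|\le\frac{g_3(\nu,R)}{\mu-g_1(\nu,R)}\|\eta\|.
$$

This proves (3.7). ∎

## Appendix E. Proof of Proposition 4.1

Here $x\equiv0$ and $\phi_f(s;t-T,\xi,u)=\xi e^{-(s-t+T)}$, so the system is regularly bounded. The map $w\mapsto\tilde x(s,w)=\int_0^se^{\tau-s}w(\tau)\,\mathrm d\tau$ is linear with norm at most $1$, which gives Hypothesis 2.5. Hypothesis 2.4 is immediate. Write $I_q=\int_0^Te^{-qs}\,\mathrm ds$. The first output component alone gives weak regular persistence with $\kappa(r)=I_2r^2$, which has finite sensitivity.

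Take $w=0$ and $v\equiv(0,\delta)$ with $\delta>0$. For every $t\ge T$, the cost is

$$
J(\xi)=I_2\xi^2+\int_0^T\big(|\xi|^pe^{-ps}-\delta\big)^2\mathrm ds
=T\delta^2-2\delta I_p|\xi|^p+I_2\xi^2+I_{2p}|\xi|^{2p}.
$$

This function is continuous, even and coercive. Since $p<2$, we have $J(\xi)<J(0)$ for small $\xi\ne0$. Hence $J$ has two distinct global minimisers $\pm\xi^*$, and $I_2|\xi^*|^2\le J(\xi^*)\le T\delta^2$. Any $\delta<\min\big(\nu,R\sqrt{I_2/T}\big)$ gives the claim. ∎
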